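# A TAME NONLINEAR PROGRAM WITH d PARAMETERS IS SOLVED TO ANY ACCURACY BY 2d+2 GLOBAL LEAST-SQUARES ESTIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract :** We determine how many unconstrained least-squares problems are needed to solve a constrained problem from a tame (o-minimally definable) family with $d$ real parameters. Suppose that bounds on the optimal value are given and that each subproblem is minimized globally and exactly. If the weight is fed back from the last residual, by a rule depending only on the family, then $2d+2$ subproblems give an exactly feasible $\varepsilon$-optimal point. This holds for every $\varepsilon$ and all parameter values, without convexity or constraint qualifications. No deterministic choice of targets and weights from the earlier results can guarantee fewer, and weights prescribed in advance do essentially no better than bisection in the worst case. For polynomial programs the rule is explicit. We also obtain an exact global solution from $d+1$ nonsmooth subproblems and, for smooth problems with a feasible starting point, an exact Fritz John point from $2d+4$ calls of a local solver.

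## 1. Introduction

Consider the nonlinear programming problem

(A) minimize $f(x)$ subject to $g_i(x)\le 0$, $i=1,\dots,m$, $x\in E^n$,

with optimal value $v^*$. Put $a_+=\max(0,a)$ and $W(x)=\sum_i g_i(x)_+^2$. The interior technique of Fiacco and McCormick [12] and the exterior technique of Zangwill [20] replace (A) by an infinite sequence of minimizations of functions such as

$$f(x)-r_k\sum_i 1/g_i(x),\qquad f(x)+t_kW(x).\tag{1}$$

Morrison [14] introduced a target $X_k$ for the objective value and minimized $[f(x)-X_k]^2+W(x)$. Kowalik, Osborne and Ryan [13] improved the choice of the target. Okamoto and Ong [15], who named these methods SULSET, combined the target with a growing weight:

$$[f(x)-X_k]^2+t_kW(x),\qquad t_{k+1}=c\,t_k .\tag{2}$$

They derived a local rate under regularity assumptions, and observed that the speed is governed by the strategy for the parameters and by the type of penalty. This raises the basic question about such techniques: with the best strategy, how many unconstrained problems does one constrained problem cost?

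The known answers depend on the accuracy or on the data. Level-set methods for convex programs use $O(\log(1/\varepsilon))$ subproblems [1]. Wang, Chen and Xia [17] have found the optimal superlinear rates for the underlying scalar equation when its slopes are bounded away from zero and infinity. For nonconvex programs, Birgin and Martínez [3] bound the number of augmented Lagrangian subproblems by logarithms of the tolerances and of constants of the problem. Exact penalties, including the fractional powers of Warga [18] and Dedieu [7], terminate finitely, but only after the weight has passed an unknown threshold. Such thresholds can be unbounded even when the coefficients stay in a bounded set.

We show that both dependences can be removed. Let (A) belong to a tame family with $d$ real parameters, let bounds on $v^*$ be given, and let the subproblems be minimized globally and exactly. We compute each weight from the last residual and place each target $\varepsilon$ beyond Morrison's. Then **at most $2d+2$ least-squares estimations give a feasible point that is certified to be $\varepsilon$-optimal**. The feedback rule depends on the family, but not on $\varepsilon$ or on the values of the parameters. Among deterministic strategies that learn about the problem only from the subproblems, the number $2d+2$ is best possible.

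Large weights alone do not explain this result. We prove that no weight sequence fixed in advance, however fast it grows, gives a bound independent of $\varepsilon$. We also prove that no feedback rule gives a uniform bound for the functions (1). Thus both parameters of (2) are needed.

The proof rests on the fact that $d$ real numbers can produce at most $d$ widely separated orders of magnitude. In valuation theory this idea is Abhyankar's inequality, which Wilkie [19] and van den Dries [8] extended to classes of o-minimal structures. We prove directly the form that we need. Its arithmetic version is a nonlinear analogue of Goemans' lemma on geometrically decreasing sums (see Radzik [16]). Uniform finiteness for perturbed polynomial constraints, with a bound exponential in the size, appears in Bolte, Hochart and Pauwels [5]. Replacing an infinite parameter by a doubly exponential number is a familiar device for integer data (see, e.g., [4]), where the number depends on the length of the data.

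Section 2 gives the setting, section 3 the algorithm, section 4 the lower bounds, and section 5 the upper bounds. Section 6 treats exact solutions and local solvers.

## 2. The Least-Squares Estimation Technique for Tame Families

We use the one-sided form of (2). An *estimation* is the computation of a global minimizer of the problem

(B) minimize $S(x,X,t)=(f(x)-X)_+^2+tW(x)$, $x\in E^n$,

where $t>0$. An equality constraint is written as two inequalities.

An o-minimal structure is a collection of subsets of the spaces $E^p$, called *definable*. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of the line are finite unions of points and intervals [9]. A function is definable if its graph is. The structure is *polynomially bounded* if every definable function of one variable is eventually bounded by a power.

The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. There is also an o-minimal structure containing the latter together with $\exp$ and $\log$ [10], [11]. We use the monotonicity theorem, $C^1$ cell decomposition and the elementary dimension theory of [9].

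**DEFINITION 2.1** A *tame family with $d$ parameters* consists of a definable set $\Theta$ of dimension $d$ and definable functions $f(x,\theta)$, $g_i(x,\theta)$ on $E^n\times\Theta$. Each $\theta\in\Theta$ gives a problem (A), called a *member*.

**DEFINITION 2.2** The family is *polynomial, of size $(n,d,\delta,\kappa,\tau)$*, if $\Theta=E^d$ and $f,g_1,\dots,g_m$ are formed by max and min from at most $\kappa$ polynomials in $(x,\theta)$ of degree at most $\delta$, with integer coefficients of at most $\tau$ bits. We take $\kappa\ge m$ and $\delta\ge2$.

Every polynomial program with real coefficients is a member of such a family with $\tau=1$: take its nonzero coefficients as the parameters.

**ASSUMPTION 2.1** The problem is feasible, numbers $L<v^*\le U$ are given, and each subproblem attains its minimum.

The minimum is attained, for example, if the functions are continuous and the sets $\{f\le c,\ W\le c\}$ are bounded.

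The analysis uses the least violation compatible with a target,

$$\varphi(X)=\inf\{W(x) : f(x)\le X\}.\tag{1}$$

This function is nonincreasing in $X$. Where it is finite, it is definable in $(\theta,X)$. The first inequality in (ii) below is Morrison's [14].

**LEMMA 2.1** Let $\bar x$ solve (B), with value $\bar S$.

(i) If $\bar S=0$, then $\bar x$ is feasible and $f(\bar x)\le X$.

(ii) If $\bar S>0$, then $X+\bar S^{1/2}\le v^*$ and $\varphi(X+\bar S^{1/2})\le \bar S/t\le\varphi(X)$.

*Proof.* Part (i) is clear. If $\bar S>0$, every feasible $x$ satisfies $\bar S\le(f(x)-X)_+^2$, and hence $f(x)\ge X+\bar S^{1/2}$. Next, $f(\bar x)\le X+\bar S^{1/2}$ and $tW(\bar x)\le\bar S$. Finally, $f(x)\le X$ implies $\bar S\le tW(x)$. Q.E.D.

## 3. The Technique with Feedback Acceleration

A *gauge* is an increasing homeomorphism $\psi$ of $[0,\infty)$ such that $\psi(s)\le s^2$ for $s\le 1/2$. The simplest gauge is $s^2$. Given a gauge and an accuracy $\varepsilon>0$, we proceed as follows.

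**ALGORITHM**

I. Initial Phase. Set $k=0$, $X_0=L$ and

$$\rho_0=\frac1{(1+1/\varepsilon)(2+|L|+|U|)}.$$

II. Iteration Phase.

(i) Set $t_k=(U-L)^2/\psi(\rho_k)$.

(ii) Minimize $S(x,X_k,t_k)$ to find $x^k$ and the minimum value $S_k$.

(iii) If $S_k=0$, stop.

(iv) Set $X_{k+1}=X_k+S_k^{1/2}+\varepsilon$ and $\rho_{k+1}=S_k/t_k$. Increase $k$ by one and go to (i).

Apart from $L$ and $U$, the rule uses no information on the member except the numbers $S_k$. Since $L<v^*$, we have $S_0>0$.

**THEOREM 3.1** ( Validity of the Algorithm ) Let Assumption 2.1 hold.

(i) If $S_k=0$, then $x^k$ is feasible and $X_k-\varepsilon\le v^*\le f(x^k)\le X_k$.

(ii) If $S_k>0$, then $0<\rho_{k+1}\le\psi(\rho_k)$.

(iii) If $S_k>0$ and $k\ge1$, then the interval $I_k=[X_k-\varepsilon,X_k]$ lies in $[L,U]$, and

$$\rho_{k+1}\le\varphi(X)\le\rho_k\qquad\text{for all }X\in I_k.\tag{1}$$

*Proof.* For $k\ge1$, Lemma 2.1 at step $k-1$ gives $L\le X_k-\varepsilon\le v^*$ and $\varphi(X_k-\varepsilon)\le\rho_k$. With Lemma 2.1(i), this proves (i).

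If $S_k>0$, the lemma at step $k$ gives $S_k^{1/2}\le v^*-X_k\le U-L$, which proves (ii). It also gives $X_k<v^*$ and $\varphi(X_k)\ge\rho_{k+1}$. Part (iii) follows because $\varphi$ is nonincreasing. Q.E.D.

Thus every second unsuccessful estimation exhibits a whole interval on which $\varphi$ is positive and of a new order of magnitude. Section 5 shows that this can happen only $d$ times.

The size of the weights is controlled by the problem. Put $w^*=\varphi(v^*-\varepsilon)$ and suppose that $0<w^*<\infty$. For $\psi(s)=s^2$, (1) shows that every weight other than the first and the last is at most $(U-L)^2/(w^*)^2$. The last estimation has the same solutions for all weights. On the other hand, if $L\le v^*-\varepsilon$, then

$$\min_x S(x,L,t)\le(v^*-\varepsilon-L)^2+tw^* .$$

So a single Morrison step from $L$ to within $\varepsilon/2$ of $v^*$ would already require $t\ge\varepsilon^2/(4w^*)$.

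## 4. Comparison with Other Strategies

A *strategy* knows the family, $L$, $U$ and $\varepsilon$, but not $\theta$. It chooses each subproblem deterministically from the earlier replies. A *reply* is any global minimizer, together with the germs of $f$ and the $g_i$ at that point. It is *successful* if the point is feasible and $f\le v^*+\varepsilon$ there. Allowing a final guess would save at most one estimation, since the objective value of a correct guess is a successful target.

In all the examples $n=m=1$, $f(x)=|x|$ and $g(x)=G(|x|)$. We write $y=|x|$ and take $L=-1$, with $U$ the largest optimal value in the family. Theorems 4.1 and 4.2 hold, with the same proofs, for the two-sided function (1.2).

The *staircase family* is given by

$$G(y)=\max\Big\{0,\ \max_{0\le j\le d}\min(h_j,\,a_j-y)\Big\}.\tag{1}$$

Here $h_0=1/2$, the heights $h_1,\dots,h_d$ lie in $(0,1/2)$, and the $a_j$ are integers between $0$ and $6^{2d+2}$. The parameter set is semialgebraic of dimension $d$, and $v^*=\max_j a_j$. Let $G_j$ denote (1) with only the terms of index at most $j$, and let $G_{-1}=0$.

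**THEOREM 4.1** ( Lower Bound for All Strategies ) Let $0<\varepsilon<1$. For every strategy of choosing $X_k$ and $t_k$, there are a member of the staircase family and valid replies such that the first $2d+1$ estimations are unsuccessful.

*Proof.* We fix the $2d+1$ numbers $a_0,h_1,a_1,\dots,h_d,a_d$ in this order, at most one for each estimation. We maintain integers $\ell<u$ and a number $\eta>0$ such that all fixed $a_j$ are at most $\ell$ and all fixed $h_j$ are at least $\eta$. Initially $\ell=0$, $u=6^{2d+2}$ and $\eta=1/2$.

A *completion* is a member with the fixed values whose remaining $a_j$ lie in $(\ell,u)$ and whose remaining $h_j$ are less than $\eta$. If $h_j$ is the last fixed number, every completion satisfies

$$G=\max(G_{j-1},h_j)\quad\text{on }[0,\ell+\tfrac12].\tag{2}$$

Given $(X,t)$, put $\mu=(\ell+u)/2$. In each of the following cases we shrink the set of completions and give a reply that is valid and unsuccessful for all of them.

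(a) $X\ge\mu$. Set $u=\mu$ and reply $y=X$. Since $v^*\le\mu-1$, the function $G$ vanishes near $X$. The value of $S$ is zero, and the reply is unsuccessful.

(b) $X<\mu$ and the next number is $a_j$. Set $a_j=\ell=\mu$. Let $\bar y$ minimize $(y-X)_+^2+tG_j(y)^2$ over $y\ge0$. Since $0\le G_j(y)\le(\mu-y)_+$, this function has a positive derivative at every $y\ge\mu$. Hence $\bar y<\mu$ and $G_j(\bar y)>0$. Replace $\eta$ by $\min(\eta,G_j(\bar y))$. Every completion has $G\ge G_j$, with equality near $\bar y$. So $\bar y$ is a valid infeasible reply.

(c) $X<\mu$ and the next number is $h_j$. Fix $h_j<\eta$ with $th_j^2\le1/4$, and set $\eta=h_j$ and $\ell=\mu$. By (2), $G$ is positive on $[0,\mu+\frac12]$ and is the same there for all completions. On $[\mu,\mu+\frac12]$ it equals $h_j$, so $S(y)\ge S(\mu)$. For $y\ge\mu+\frac12$,

$$S(y)\ge(\mu-X)^2+\tfrac14\ge S(\mu).$$

Thus a minimizer over $[0,\mu]$ is a valid infeasible reply.

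Each step halves $u-\ell$. During the first $2d+1$ steps the midpoints are integers and $u-\ell$ stays at least $2$. Therefore a completion exists at the end. Q.E.D.

The heights in this proof can be taken rational. The resulting staircases, for all $d$, are countably many, and linear interpolation joins them into one continuous family with a single parameter. Hence no bound in terms of the number of parameters holds without some tameness.

**THEOREM 4.2** ( Prescribed Weights ) Consider the two-parameter family $G(y)=\max\{0,\min(h,a-y)\}$, where $0\le a\le1$ and $0<h\le1$, and let $0<\varepsilon\le1/8$. Suppose that a strategy uses weights $t_k\le T_k$, where $T_k$ depends only on $k$ and $\varepsilon$. Then, for some member and valid replies, its first $N=\lfloor\log_2(1/\varepsilon)\rfloor-2$ estimations are unsuccessful.

*Proof.* Fix $h\le\varepsilon$ such that $T_kh^2\le\varepsilon^2$ for all $k<N$. Start from $[\ell,u]=[0,1]$. We keep the replies valid and unsuccessful for all $a\in[\ell+2\varepsilon,u-2\varepsilon]$. Let $\mu$ be the midpoint of $[\ell,u]$.

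If $X\ge\mu$, reply $y=X$ and set $u=\mu$.

If $X<\mu$, reply $y=X_+$ and set $\ell=\mu$. This point is infeasible. It is a minimizer because $G=h$ on $[0,\mu+\varepsilon]$, while for larger $y$ we have $S(y)\ge(X_+-X)^2+\varepsilon^2\ge S(X_+)$.

After $N$ steps $u-\ell\ge4\varepsilon$, so a suitable $a$ remains. Q.E.D.

Bisection on $X$ with unit weight attains this count up to an additive constant. In particular, the schedule $t_{k+1}=ct_k$ gains essentially nothing in the worst case.

**THEOREM 4.3** ( Techniques without a Target ) For each of the two functions (1.1) there is a one-parameter semialgebraic family with the following property. For every strategy of choosing $r_k$ or $t_k$, and every $N$, some member admits $N$ initial replies with $|f(x^k)-v^*|>1$.

*Proof.* Let $0<h\le1$. For the interior function take $G(y)=\min(-h,1-y)$, so that $v^*=0$. The reply $y=1+\sqrt r$ is valid if $h<\sqrt r$ and $r/h\ge1+2\sqrt r$.

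For the exterior function take $G(y)=\max\{0,1-y,\min(h,2-y)\}$, so that $v^*=2$. The reply $y=(1-1/(2t))_+$ is valid if $h<1-y$.

These replies do not depend on $h$. Run the strategy for $N$ steps and then choose $h$ small enough. Q.E.D.

## 5. The Number of Estimations

Two lemmas are needed for the main theorem. We use the maximum norm. A point $z\in E^p$ is called *$r$-clear* of a set $\Gamma$ if $\|z\|\le1/r$ and $\|z-z'\|\ge r$ for all $z'\in\Gamma$. This property persists when $r$ is decreased.

**LEMMA 5.1** Let $\Gamma\subset E^{p+1}$ be definable with empty interior. There are a definable set $\Gamma'\subset E^p$ with empty interior and a positive nondecreasing definable function $\chi$ on $(0,1/2]$, with $\chi(r)\le r$, such that the following holds. If $z$ is $r$-clear of $\Gamma'$, then

(i) every closed interval of length $r$ in $[-1/r,1/r]$ contains a point $X$ such that $(z,X)$ is $\chi(r)$-clear of $\Gamma$, and

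(ii) for $0<w\le\chi(r)$, the point $(z,w)$ is $w$-clear of $\Gamma$.

*Proof.* Taking the closure preserves dimension. So we may enlarge $\Gamma$ to be closed and to contain $E^p\times\{1\}$. Put

$$b(z)=\inf\{w>0:(z,w)\in\Gamma\}.$$

Let $\Gamma'$ be the closure of the set of points $z$ at which $b$ is discontinuous or the fibre of $\Gamma$ is infinite. By cell decomposition, $\Gamma'$ has empty interior. Outside $\Gamma'$ the function $b$ is continuous and positive.

The set $C_r$ of points that are $r$-clear of $\Gamma'$ is compact. Let $\chi(r)$ be the least of the three numbers

$$\frac r2,\qquad \frac12\min_{z\in C_{r/2}}b(z),\qquad \min_{z\in C_r,\ |c|\le1/r}\ \max_{c\le X\le c+r}\operatorname{dist}((z,X),\Gamma),$$

where an empty minimum is $+\infty$. The inner maximum is continuous in $(z,c)$. It is positive because $\Gamma$ is closed and its fibre over $z$ is finite. Thus $\chi(r)>0$ by compactness. The function $\chi$ is definable, and it is nondecreasing because $C_r$ shrinks as $r$ grows. Part (i) follows from the third number.

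For (ii), let $(z',w')$ be at distance less than $w$ from $(z,w)$. Since $w\le r/2$, we have $z'\in C_{r/2}$. Hence $0<w'<2w\le b(z')$, and $(z',w')\notin\Gamma$. Also $\|(z,w)\|\le1/r\le1/w$. Q.E.D.

**LEMMA 5.2** Let $\Theta$ be definable of dimension $d$. Let $Z(\theta,X)$, for $\theta\in\Theta$ and $X\in E^1$, be a definable family of finite subsets of $E^1$. Then there is a definable gauge $\psi$ for which the following configuration does not exist: a parameter $\theta$, numbers $s_0,\dots,s_{d+1}\in(0,1/2]$, and closed intervals $J_0,\dots,J_d$ such that, for each $j\le d$,

(a) $J_j\subset[-1/s_j,1/s_j]$ and $J_j$ has length at least $s_j$, and

(b) $Z(\theta,X)$ meets $[s_{j+1},\psi(s_j)]$ for every $X\in J_j$.

In a polynomially bounded structure one can take $\psi(s)=s^{2^K}$ for some integer $K\ge1$.

*Proof.* Let $\Gamma_{2d+2}\subset E^{2d+2}$ be the set of points $(X_0,w_0,\dots,X_d,w_d)$ such that, for some $\theta$, $w_j\in Z(\theta,X_j)$ for all $j$. It is a projection of a definable set with finite fibres over $\Theta\times E^{d+1}$. Its dimension is therefore at most $2d+1$, and its interior is empty.

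Apply Lemma 5.1 repeatedly to obtain $\Gamma_p=\Gamma_{p+1}'$ for $p=2d+1,\dots,0$. The space $E^0$ is a point, so $\Gamma_0$ is empty. Let $\chi$ be the minimum of the $2d+2$ functions obtained, and put $\chi_2=\chi\circ\chi$. By the monotonicity theorem, $\chi_2$ is continuous on some interval $(0,c]$. Then

$$\psi(s)=s^2\chi_2(\min(s,c)),\qquad\psi(0)=0,$$

is a definable gauge with $\psi\le\chi_2$ on $(0,1/2]$. In a polynomially bounded structure, $\chi_2(s)$ exceeds a power of $s$ near $0$, so $s^{2^K}\le\chi_2(s)$ on $(0,1/2]$ for large $K$. Only the inequality $\psi\le\chi_2$ is used below.

Suppose that the configuration exists. We construct points

$$z_j=(X_0,w_0,\dots,X_{j-1},w_{j-1}),\qquad w_i\in Z(\theta,X_i),$$

such that $z_j$ is $s_j$-clear of $\Gamma_{2j}$. For $j=0$ there is nothing to do.

Given $z_j$, condition (a) and Lemma 5.1(i) give $X_j\in J_j$ such that $(z_j,X_j)$ is $\chi(s_j)$-clear of $\Gamma_{2j+1}$. By (b), choose $w_j\in Z(\theta,X_j)$ with $s_{j+1}\le w_j\le\chi(\chi(s_j))$. By Lemma 5.1(ii), $z_{j+1}$ is $w_j$-clear, and hence $s_{j+1}$-clear, of $\Gamma_{2j+2}$.

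The final point $z_{d+1}$ belongs to $\Gamma_{2d+2}$ and has positive distance from it. This is a contradiction. Q.E.D.

The *gauge of a tame family* will mean the gauge given by Lemma 5.2 for $Z(\theta,X)=\{\varphi(X)\}$. We take this set to be empty when $\varphi(X)=\infty$.

**THEOREM 5.1** ( Finite Termination Theorem for Tame Families ) If (a) the problem (A) is a member of a tame family with $d$ parameters, and (b) Assumption 2.1 holds, then the following is true for every $\varepsilon>0$.

(i) With the gauge of the family, the algorithm stops after at most $2d+2$ estimations at a feasible point with $f\le v^*+\varepsilon$.

(ii) If the structure is polynomially bounded, the algorithm with the gauge $s^2$ stops after a number of estimations bounded in terms of the family alone.

*Proof.* (i) Suppose that $S_0,\dots,S_{2d+1}$ are positive. Put $s_j=\rho_{2j}$ and $J_j=I_{2j+1}$. Since $s_j\le\rho_0$, the choice of $\rho_0$ gives condition (a) of Lemma 5.2. By Theorem 3.1, for $X\in J_j$,

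$$s_{j+1}=\rho_{2j+2}\le\varphi(X)\le\rho_{2j+1}\le\psi(s_j).$$

This is condition (b), a contradiction. So the algorithm stops, and Theorem 3.1(i) applies.

(ii) Let $s^{2^K}$ be the gauge of the family. Put $s_j=\rho_{j(K+1)}$ and $J_j=I_{j(K+1)+K}$. Since $\rho_{k+K}\le\rho_k^{2^K}$, the same argument gives the bound $(K+1)(d+1)$. Q.E.D.

By Theorem 4.1, the number $2d+2$ cannot be lowered for any $d$.

For polynomial families we now make the gauge explicit. For an integer polynomial $A$, let $\|A\|_1$ be the sum of the absolute values of its coefficients. We use Siegel's lemma [6, Lemma 2.9.1] in the following form. A homogeneous linear system in $V$ unknowns, with at most $V/2$ equations and integer coefficients bounded by $H\ge1$, has a nonzero integer solution bounded by $VH$.

**LEMMA 5.3** Let $A_l,B_l$, $l=1,\dots,N$, be integer polynomials in $d$ variables that do not vanish at $\theta$. Put

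$$y_l=|A_l(\theta)/B_l(\theta)|,\qquad H=\prod_l\max(\|A_l\|_1,\|B_l\|_1).$$

If (a) $y_1<1$ and $y_{l+1}\le y_l^2$ for $l<N$, and (b) $\sum_l\max(\deg A_l,\deg B_l)\le(d+1)c$ for an integer $c\ge1$ with $(9c)^d\le2^{N-1}$, then

$$y_1\ge 4^{-N}H^{-1}.$$

*Proof.* For $Q\subset\{1,\dots,N\}$ put

$$F_Q=\prod_{l\in Q}A_l\prod_{l\notin Q}B_l,\qquad y_Q=\prod_{l\in Q}y_l .$$

The coefficients of $F_Q$ are bounded by $H$. The number of monomials that can occur is at most $\binom{(d+1)c+d}{d}\le(9c)^d\le2^{N-1}$. Siegel's lemma gives integers $\beta_Q$, not all zero, with $|\beta_Q|\le2^NH$ and $\sum_Q\beta_QF_Q=0$. Evaluating at $\theta$ and dividing by $\prod_l B_l(\theta)$, we obtain

$$\sum_Q\pm\beta_Qy_Q=0.\tag{1}$$

By (a) and induction, $y_l\le y_1\prod_{i<l}y_i$. Consider two distinct sets and the largest index at which they differ. It follows that the smaller of their two products is at most $y_1$ times the larger.

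Let $y_R$ be the largest product in (1) with a nonzero coefficient. Then $y_R\le2^N\cdot2^NH\,y_1y_R$, which is the assertion. Q.E.D.

**LEMMA 5.4** For integers $D,\Lambda\ge2$ there is an integer $K=O((d+1)\log D+\log\Lambda)$ with the following property. Let $\theta\in E^d$, $M\ge2$ and $w_0,\dots,w_J>0$. Suppose that

(a) each $w_j$ is a root of a polynomial $P_j(\theta,\xi_j,\cdot)\not\equiv0$, where $P_j$ is an integer polynomial of degree at most $D$ with $\|P_j\|_1\le2^\Lambda$, and $\xi_j$ is a fraction whose numerator and denominator are bounded in absolute value by $M$, and

(b) $w_0\le\psi(1/M)$ and $w_{j+1}\le\psi(w_j)$ for $j<J$.

Then (i) $J<K$ if $\psi(s)=s^2$, and (ii) $J<d$ if $\psi(s)=s^{2^K}$.

*Proof.* Put $\gamma=\Lambda+D+1$ and $H_1=(2^\Lambda M^D)^D$, so that $4H_1\le M^{D\gamma}$.

We first replace a root $w=w_j\le D^{-2}$ by a quotient of polynomials. Let $q$ be the denominator of $\xi_j$ and write

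$$q^DP_j(\theta,\xi_j,w)=\sum_{i=0}^D\alpha_i(\theta)w^i.$$

The $\alpha_i$ are integer polynomials of degree at most $D$, with $\|\alpha_i\|_1\le2^\Lambda M^D$. The terms sum to zero and are not all zero. So the two largest in absolute value are nonzero and differ by a factor of at most $D$. If their indices are $i<i'$, then

$$D^{-1}w^{i'-i}\le|\alpha_i(\theta)/\alpha_{i'}(\theta)|\le Dw^{i'-i}.$$

Let $y(w)$ be this quotient raised to the power $\lceil D/(i'-i)\rceil$. Its numerator and denominator have degree at most $D^2$ and norm at most $H_1$. Since $D\le w^{-1/2}$,

$$w^{3D}\le y(w)\le w^{D/2}.\tag{2}$$

(i) Let $\nu$ be the least positive integer with $2^\nu\ge9\nu D^2$. Put $N=(d+1)\nu$, and let $k$ be the least integer with $2^k>2N\gamma$. Take $K\ge k+4N$ and suppose that $J\ge K$.

The numbers $w_{k+4l}$, $l=1,\dots,N$, are at most $M^{-2^k}\le D^{-2}$, and each is at most the sixteenth power of its predecessor. By (2), the numbers $y_l=y(w_{k+4l})$ satisfy $y_{l+1}\le y_l^2$. Lemma 5.3, with $c=\nu D^2$, gives

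$$M^{-ND\gamma}\le(4H_1)^{-N}\le y_1\le M^{-2^kD/2}.$$

This contradicts the choice of $k$.

(ii) Now let $\nu=1+\lceil d\log_2(9D^2)\rceil$ and $N=(d+1)\nu$. Take $K$ such that also $2^K>2(d+1)2^\nu\gamma$, and suppose that $J\ge d$.

All the $w_j$ are at most $D^{-2}$. Since $2^K\ge6\cdot2^\nu$, (2) gives $y(w_{j+1})\le y(w_j)^{2^\nu}$. Apply Lemma 5.3 to the $N$ numbers

$$y(w_j)^{2^i},\qquad j=0,\dots,d,\quad i=0,\dots,\nu-1,$$

in lexicographic order of $(j,i)$, with $c=2^\nu D^2$. Its condition (b) holds because $(9c)^d\le2^{\nu d+\nu-1}$. We obtain

$$M^{-(d+1)2^\nu D\gamma}\le(4H_1)^{-(d+1)2^\nu}\le y(w_0)\le M^{-2^KD/2}.$$

This contradicts the choice of $K$.

The least $K$ meeting both requirements has the stated order. Q.E.D.

We also need the bounds for quantifier elimination [2, Theorem 14.16]. Suppose that a subset of $E^\ell$ is defined by $n$ existential quantifiers and a Boolean combination of sign conditions on $s$ integer polynomials, of degree at most $\delta\ge2$, with $\tau$-bit coefficients. Then it has a quantifier-free description by integer polynomials of degree $\delta^{O(n)}$ whose coefficients have at most $(\tau+\log s)\delta^{O(n\ell)}$ bits.

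**THEOREM 5.2** ( Finite Termination Theorem for Polynomial Programs ) There is an integer

$$K=O\big((d+1)\,n\log\delta+\log(\kappa\tau)\big),$$

with an absolute implied constant, such that the following holds. For every member of a polynomial family of size $(n,d,\delta,\kappa,\tau)$ that satisfies Assumption 2.1, and every $\varepsilon>0$, the algorithm stops

(i) after at most $2K+2$ estimations if $\psi(s)=s^2$, and

(ii) after at most $2d+2$ estimations if $\psi(s)=s^{2^K}$.

*Proof.* Consider the set of $(\theta,X,w)$ such that some $x$ satisfies $f\le X$ and $W\le w$. After the pieces of the maxima and minima are distinguished, these two conditions involve $2^{O(\kappa^2)}$ polynomials of degree at most $2\delta$. Their coefficients have $O(\tau+\log\kappa+(n+d)\log\delta)$ bits. Eliminating $x$ gives polynomials $P(\theta,X,w)$ of degree at most $D$ and norm at most $2^\Lambda$, where

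$$\log D=O(n\log\delta),\qquad\log\Lambda=O\big((d+1)n\log\delta+\log(\kappa\tau)\big).$$

For fixed $(\theta,X)$, a finite value $\varphi(X)$ is the endpoint of the half-line of admissible $w$. It is therefore a root of some $P(\theta,X,\cdot)\not\equiv0$, since otherwise all the signs would be constant near it.

Suppose that $S_0,\dots,S_{2J+1}$ are positive, and put $M=1/\rho_0$. Each interval $I_{2j+1}$ contains a fraction $\xi_j$ with denominator $\lceil1/\varepsilon\rceil$. Its numerator and denominator are bounded by $M$. By Theorem 3.1, $w_j=\varphi(\xi_j)$ satisfies

$$\rho_{2j+2}\le w_j\le\psi(\rho_{2j}).$$

Thus Lemma 5.4 applies. It gives $J<K$ in case (i) and $J<d$ in case (ii). Q.E.D.

In case (i) the weight rule is simply

$$t_{k+1}=(U-L)^2\,(t_k/S_k)^2,$$

and it requires no knowledge of the family. In both cases the work outside the estimations is a polynomial number of arithmetic operations and square roots, whatever the real coefficients and $\varepsilon$ may be.

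## 6. The Generalization

Okamoto and Ong also allowed other exponents and other measures of violation in (1.2). With this freedom the tolerance can be removed. Let $\psi$ be the gauge of the family, let $\omega=\psi^{-1}$, and consider

(C) minimize $(f(x)-L)_++t_k\,\omega(W(x))$, $x\in E^n$.

In a polynomially bounded structure, $\omega(W)$ is a fractional power of $W$, as in [7] and [18].

Start from $s_0=1/(2+|L|+|U|)$. At step $k$ solve (C) with $t_k=\max\{2,(U-L)/s_k\}$, and put $\sigma_k=\omega(W(x^k))$. Stop if $\sigma_k=0$. Otherwise set $s_{k+1}=\psi(\sigma_k/2)$.

**THEOREM 6.1** ( Exact Solution in $d+1$ Minimizations )

(i) If (A) is a member of a tame family with $d$ parameters and Assumption 2.1 holds for the subproblems (C), this procedure stops at a global optimal solution of (A) after at most $d+1$ minimizations.

(ii) Let a strategy minimize functions $F_k(f(x),g(x))$, where each $F_k$ is continuous on $[0,\infty)^2$ and nondecreasing in both arguments. For some member of the staircase family and valid replies, its first $d$ replies are not optimal solutions.

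*Proof.* (i) Put $Y_k=\max(f(x^k),L)$. For every $x$,

$$\max(f(x),L)+t_k\,\omega(W(x))\ge Y_k+t_k\sigma_k.\tag{1}$$

Taking feasible $x$ gives $Y_k+t_k\sigma_k\le v^*$. If $\sigma_k=0$, then $x^k$ is therefore optimal.

Otherwise $s_{k+1}\le\sigma_k\le s_k\le s_0$, and $J_k=[Y_k,Y_k+\sigma_k]$ lies in $[L,U]$. Let $X\in J_k$. Then $\varphi(X)\le W(x^k)=\psi(\sigma_k)$. If $f(x)\le X$, then (1) gives

$$\omega(W(x))\ge(1-1/t_k)\sigma_k\ge\sigma_k/2 .$$

Hence $s_{k+1}\le\varphi(X)\le\psi(\sigma_k)$.

If $\sigma_0,\dots,\sigma_d$ were all positive, the numbers $\sigma_0,\dots,\sigma_d,s_{d+1}$ and the intervals $J_0,\dots,J_d$ would form the configuration excluded by Lemma 5.2.

(ii) We use the completions from the proof of Theorem 4.1, now fixing at most one pair $(a_j,h_{j+1})$ at each step. Let $\mu_1<\mu_2$ divide $[\ell,u]$ into thirds, and let $F$ be the function chosen.

If $F(\mu_1,0)=F(\mu_2,0)$, set $\ell=\mu_1$ and $u=\mu_2$. Then $G(\mu_2)=0$, and no $y\ge\mu_1$ is better than $\mu_2$. Reply with a minimizer over $[0,\mu_1]\cup\{\mu_2\}$.

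Otherwise fix $a_j=\mu_1$, and fix $h_{j+1}<\eta$ so small that $F(\mu_1,h_{j+1})\le F(\mu_2,0)$. Set $\eta=h_{j+1}$ and $\ell=\mu_2$. Then $G(\mu_1)=h_{j+1}$, and no $y\ge\mu_2$ is better than $\mu_1$. Reply with a minimizer over $[0,\mu_2]$.

By (4.2), in each case the same reply is valid for all completions. It is either infeasible or has $f\ge v^*+1$. A completion remains after $d$ steps. Q.E.D.

Least-squares routines usually find stationary points and not global minima. A finite bound holds for them too. A *local call* takes a $C^1$ function and a starting point, and returns any stationary point at which the value is no larger.

Let $f$ and the $g_i$ be $C^2$ in $x$. Let $x^0$ be feasible, $U=f(x^0)$ and $L<v^*$. For $\lambda=(\lambda_0,\dots,\lambda_m)$ define, with Euclidean norms,

$$\begin{aligned}\Phi(x,\lambda)={}&\Big\|\lambda_0\nabla f(x)+\sum_{i\ge1}\lambda_i\nabla g_i(x)\Big\|^2+\sum_{i\ge1}(\lambda_ig_i(x))^2+W(x)\\&+(f(x)-U)_+^2+\sum_{i\ge0}(-\lambda_i)_+^2+(\|\lambda\|^2-1)^2 .\end{aligned}\tag{2}$$

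The zeros of $\Phi$ are the Fritz John points with $f\le U$, together with their normalized multipliers. Trying to solve the optimality system after each penalty step is an established practice [3]. We use the value at which the attempt fails to set the next weight.

Put $s_0=1/2$ and repeat the following for $k=0,1,\dots$.

(i) Set $t_k=2(U-L)^2/\psi(s_k)$. Make a local call on $S(\cdot,L,t_k)$ from $x^0$, obtaining $\bar x$.

(ii) Let $\bar\lambda$ be the unit vector in the direction of $\big((f(\bar x)-L)_+,\ t_kg_1(\bar x)_+,\dots,t_kg_m(\bar x)_+\big)$.

(iii) Make a local call on $\Phi$ from $(\bar x,\bar\lambda)$, and let $s_{k+1}$ be the value obtained. Stop if it is zero.

**THEOREM 6.2** ( Finite Termination with a Local Solver ) For every tame family with $d$ parameters whose functions are $C^2$ in $x$, there is a definable gauge with the following property. If (a) a feasible point $x^0$ and a number $L<v^*$ are given, and (b) every local call returns, then the procedure stops after at most $2d+4$ calls at an exact Fritz John point of (A) with $f\le f(x^0)$.

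*Proof.* The vector in step (ii) is not zero, since otherwise $\bar x$ would be feasible with $f(\bar x)\le L$. From $S(\bar x,L,t_k)\le(U-L)^2$ we obtain $f(\bar x)\le U$ and $W(\bar x)\le\psi(s_k)/2$.

At $(\bar x,\bar\lambda)$ the first term of (2) vanishes by stationarity. The last three terms also vanish, and the second is at most $W(\bar x)$. Hence

$$s_{k+1}\le\Phi(\bar x,\bar\lambda)\le2W(\bar x)\le\psi(s_k).$$

The stationary points of $\Phi$ form a definable set, which is a finite union of connected $C^1$ cells. On each cell $\Phi$ is constant. So the critical values of $\Phi$ form a finite set $Z$, depending definably on $(\theta,U)\in\Theta\times E^1$.

Take $\psi$ from Lemma 5.2 for this parameter set, of dimension $d+1$, with $Z$ independent of $X$. If $s_1,\dots,s_{d+2}$ were all positive, the numbers $s_j$ and the intervals $[0,s_j]$ would form the excluded configuration. Thus there are at most $d+2$ rounds of two calls. Q.E.D.

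If the Mangasarian–Fromovitz condition holds at the final point, then $\lambda_0>0$ and the point is an exact Kuhn–Tucker point. The count does not depend on how nearly that condition fails.

## 7. Conclusions

With exact global minimization and known bounds on the optimal value, the worst-case number of least-squares estimations over tame families with $d$ parameters is exactly $2d+2$ for the strategies of section 4. With general continuous monotone penalties, the corresponding number for an exact solution is $d+1$. The accuracy and the conditioning affect the size of the weights, but not these counts. The combination of target and weight proposed in [15] attains the first bound once the weight is fed back from the residual. Prescribed weights and the two classical functions (1.1) admit no such bound.

These results count subproblems in exact arithmetic. They do not bound the work inside a subproblem, and the weights may be very large. For a general tame family we have proved the existence of the gauge, while for the algorithm of section 3 on polynomial families we have also bounded its exponent. We do not know whether the factor $n\log\delta$ in Theorem 5.2(i) is necessary for plain squaring.
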